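\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\title{The Price of Continuity in Stable Memory Allocation:\\
Exact Capacity and a Reverse Chernoff Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In Valiant's model the hippocampus assigns to each item about $r$ out of $n$ neurons (stability). A noisy copy of an item gets nearly the same neurons (continuity), and distant items get different ones (orthogonality). Mou, Wang and Wang defined the capacity of such an allocator and bounded it by sphere packing. Their bound ignores continuity, and they asked for limits that use all three requirements.

We determine the exact trade-off for sparse outputs. Suppose that the Lipschitz factor is $\mu=o(\ln(n/r))$, and that inputs more than $A$ apart must have outputs more than $2\beta r$ apart. For fixed $t=\mu A/2r$, the optimal capacity is $\exp(rI(\beta,t)/2+o(r))$, where $I(\beta,t)$ is the large-deviation rate for $tr$ balls to occupy at most $\beta r$ of $r$ bins. The exponent does not involve $n$. The upper bound rests on a new sharp tail inequality for reversible Markov chains. That inequality also shows that, for small noise and given average sensitivity, no correlation among hash functions gives a better false-positive exponent than independent repetition.
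\end{abstract}

\section{Introduction}

A memory system has to treat two noisy views of one object as the same thing, and two different objects as different things. These demands compete. A map that reacts little to each input bit can only slowly pull distinct inputs apart, and among many inputs some pair will be pulled apart much less than the average pair. This paper computes how many inputs it takes.

In the neuroidal model of cortex \cite{circuits}, an item is represented by a set of neurons, and the algorithms of the model need these sets to have a controlled size. Valiant \cite{hippo} proposed that the hippocampus supplies such sets. He called it a stable memory allocator (SMA), stated the requirements of stability, continuity and orthogonality, and gave shallow random networks that meet them.

Mou, Wang and Wang \cite{mww} required the three properties to hold simultaneously on an arbitrary set of items, and called the largest manageable number of items the capacity. For $r$ active neurons out of $n\gg r$ and output separation $2\beta r$, their upper bound on the capacity $K$ reads $\ln K\le(1-\beta/2+o(1))\,r\ln(n/r)$. It depends neither on the Lipschitz factor $\mu$ nor on the input separation $A$. Their first open question asks for tighter limits that exploit all three requirements.

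We answer this question for sparse outputs. Let $\mu$ be an even number with $\mu=o(\ln(n/r))$, for instance a constant, and let $t=\mu A/2r$ be fixed. The optimal capacity then satisfies
\begin{equation}\label{eq:main}
\ln K=\frac r2\Big(\max_{\beta\le u\le1}\big\{t\ln\tfrac1u+uH(\tfrac\beta u)\big\}-H(\beta)+o(1)\Big),
\end{equation}
where $H$ is the binary entropy in nats. Continuity therefore removes the whole factor $\ln(n/r)$: enlarging the pool of neurons does not raise the exponent. For example, $\beta=1/2$ and $t=1$ give $\ln K\approx0.045\,r$. We also find the capacity when $t$ grows, and we show that the loss disappears once $\mu\gg\ln(n/r)$.

The difficult half of \eqref{eq:main} is the upper bound, which applies to arbitrary maps. The closest earlier results are the lower bounds for locality sensitive hashing \cite{im,mnp,owz}. The log-convexity argument of O'Donnell, Wu and Zhou \cite{owz}, like Ball's Markov type \cite{ball}, bounds the \emph{mean} overlap of two outputs. It extends to factorial moments, but capacity depends on the tail, and lower bounds on moments do not yield the matching lower bound on the tail. For instance, the number of agreements between two random words of any code has at least the binomial factorial moments. Yet algebraic-geometry codes \cite{tvz} beat the Gilbert--Varshamov bound, so their tail is exponentially below the binomial one. We prove that continuity excludes the analogous phenomenon for sparse allocators. Maps that only send far points to far points, with no continuity, were studied by Polyanskiy \cite{poly}. The function in \eqref{eq:main} is the known rate function of the occupancy problem \cite{kmps,dnw}. What is new is that no allocator does better.

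Section 2 gives the formulation and a simple allocator that attains \eqref{eq:main}. Section 3 contains the main results: the tail inequality for reversible chains, its consequence for hashing, and the exact capacity. Section 4 checks that threshold neurons can attain the whole trade-off curve. All proofs are in the Appendix.

\section{Formulation of SMA}

\subsection{Mathematical formulation}

We identify a binary vector with its support and write $d_H$ for Hamming distance. The following is the definition of \cite{mww}, with the allowed activity written as an interval $[r_-,r]$.

\begin{definition}
An \emph{item} is a vector $x\in\{0,1\}^n$ with $|x|>\kappa n$. A map $h:\{0,1\}^n\to\{0,1\}^n$ \emph{succeeds} on a set $S$ of items if it satisfies
\begin{itemize}
\item stability: $r_-\le|h(x)|\le r$ for all $x\in S$;
\item continuity: $d_H(h(x),h(y))\le\mu\,d_H(x,y)$ for all $x\in S$ and $y\in\{0,1\}^n$;
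\item orthogonality: $d_H(h(x),h(y))>2\beta r$ for all $x,y\in S$ with $d_H(x,y)>A$.
\end{itemize}
A sequence of distributions $\mathcal H_n$ on maps is an SMA with \emph{capacity} $K_n$ if, for all sets $S_n$ of at most $K_n$ items, $h\sim\mathcal H_n$ succeeds on $S_n$ with probability $1-o(1)$.
\end{definition}

The value of $r_-\le r$ will play no role. Our constructions activate exactly $r$ neurons, and our upper bounds use only $|h(x)|\le r$. A set is \emph{separated} if its elements are pairwise more than $A$ apart. Put
\[
\Lambda=\ln(n/r),\qquad t=\frac{\mu A}{2r}.
\]
Thus continuity lets $A$ bit flips replace at most $tr$ neurons.

\medskip\noindent\textbf{Standing assumptions.} The numbers $\beta\in(0,1)$, $\kappa\in[0,1)$ and $t_0>\ln\frac1{1-\beta}$ are fixed. The integer $r$, the even integer $\mu\ge2$ and the distance $A$ may depend on $n$, subject to
\[
r=\omega(\ln n),\qquad r=o(n),\qquad A\le(1-\kappa)n/4,\qquad t\ge t_0 .
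\]
Smaller $t$ is discussed after Theorem~\ref{thm:cap}.

\subsection{The error exponent}

For $0<\gamma\le u\le1$ and $t>0$ define
\begin{gather*}
F(\gamma,u)=uH(\gamma/u)-H(\gamma),\qquad
I(\gamma,t)=\max_{\gamma\le u\le1}\{t\ln(1/u)+F(\gamma,u)\},\\
E(t)=\min_{\beta\le\gamma\le1}\{I(\gamma,t)+(\gamma-\beta)\Lambda\}.
\end{gather*}
The two terms of $E$ are the costs of two accidents. First, the differences between two inputs may disturb only $\gamma r$ of the active neurons. Second, $(\gamma-\beta)r$ of the disturbed neurons may be chosen again by chance.

\begin{lemma}\label{lem:I}
The function $I$ is continuous and nonnegative, nonincreasing in $\gamma$ and nondecreasing in $t$. It is positive exactly when $\gamma<1-e^{-t}$, and then the maximizer is the unique root of $\gamma=u(1-e^{-t/u})$. Moreover
\begin{gather}
t\ln(1/\gamma)-\ln2\le I(\gamma,t)\le t\ln(1/\gamma),\label{eq:Ibounds}\\
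(1-\beta)\min(t,\Lambda)-\ln2\le E(t)\le\min\{I(\beta,t),(1-\beta)\Lambda\}.\label{eq:Ebounds}
\end{gather}
For $t\ge t_0$ we have $E(t)=\Theta(\min(t,\Lambda))$, and $E(t)=I(\beta,t)+o(1)$ if $t$ is bounded.
\end{lemma}

\subsection{A simple example for SMA}

The \emph{block allocator} combines two standard hashing devices, random buckets and random parities. Let $k=\mu/2$, and let $q=2^\lambda$ be the largest power of two not exceeding $n/r$. Set aside $r$ disjoint blocks of $q$ output neurons. Each input coordinate picks $k$ blocks, independently and uniformly with replacement. Let $V_b$ be the set of coordinates that picked block $b$.

Block $b$ has $\lambda$ weight vectors $w_{b,1},\dots,w_{b,\lambda}$ supported on $V_b$. Their entries are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The \emph{address} of $x$ in block $b$ is $(w_{b,a}\cdot x\bmod2)_{a\le\lambda}$. In each block, the one neuron with this address fires.

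\begin{theorem}\label{thm:block}
The block allocator always activates exactly $r$ neurons and is $\mu$-Lipschitz on the whole cube. Uniformly over pairs $x,y$ with $t'=k\,d_H(x,y)/r\ge t_0$,
\begin{equation}\label{eq:pair}
\Pr\{d_H(h(x),h(y))\le2\beta r\}\le\exp\big(-(1-o(1))\,rE(t')\big).
\end{equation}
For every $\eps>0$ it has capacity $\exp((1-\eps)rE(t)/2)$. If $\mu=\omega(\Lambda)$, it has capacity $\exp((1-\eps)(1-\beta)r\Lambda/2)$.
\end{theorem}

\section{Theoretical analysis}

\subsection{Lower bound of pairwise error probability}

The results of this subsection concern neither the cube nor the standing assumptions. Let $X_0,X_1,\dots$ be a stationary reversible Markov chain on a finite set $\Omega$, with kernel $P$ and stationary law $\pi$. Let $h$ assign an arbitrary $r$-element set to each state, and put
\[
\Delta(x,y)=|h(x)\setminus h(y)|/r .
\]
This is a pseudometric. An \emph{$(L,M)$-star} consists of a center $x\sim\pi$ and $2M$ conditionally independent $L$-step walks from $x$. It has a \emph{collision} if two of the walks end at states $y,y'$ with $\Delta(y,y')\le\beta$.

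\begin{theorem}\label{thm:chain}
Fix $\beta\in(0,1)$ and $t,\zeta>0$. For every sufficiently large $L$ there are $c>0$ and $r_0$ such that the following holds for all $r\ge r_0$, all chains and all $h$. If $\Pr\{\Delta(X_0,X_1)\le t/2L\}\ge p>0$, then:
\begin{itemize}
\item[(a)] $\Pr\{\Delta(X_0,X_{2L})\le\beta\}\ge p^{2L+1}e^{-r(I(\beta,t)+\zeta)}$;
\item[(b)] for every integer $M\ge p^{-L}e^{r(I(\beta,t)+\zeta)/2}$, an $(L,M)$-star has a collision with probability at least $cp$.
\end{itemize}
\end{theorem}

The exponent is best possible. It is approached, with $p=1$, by words of length $r$ over a large alphabet in which each step resamples $\lfloor tr/2L\rfloor$ random positions. (A word is regarded as the set of its $r$ position--letter pairs.) By Markov's inequality, a bound on the mean of $\Delta(X_0,X_1)$ is enough to apply the theorem, with a slightly larger $t$.

The proof marks a random set of active neurons and forces the walk to keep them active. Reversibility bounds the cost of doing so. Summing over the possible marked sets recovers part of the cost, and it recovers the right amount only if the overlap is not much \emph{larger} than required. The obstacle is that the overlap may jump, as the number of marks varies, from too large to too small. We release the marks gradually along one long trajectory and let the trajectory fork at each time. Continuity then forces some fork to have the required overlap with constant probability.

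The idea of driving a stable map through an intermediate overlap comes from work on the overlap gap property \cite{gs}. Huang and Sellke \cite{hs} combine it with reversibility and with monotonicity of overlaps. Those arguments run under the natural measure, while ours runs under a slowly varying exponential tilt. The power of $p$ in (a) plays the role it has in the Blakley--Roy inequality \cite{br}.

In continuous time the statement becomes a converse of Chernoff's bound. Let $D(\cdot\|\cdot)$ denote binary relative entropy.

\begin{theorem}\label{thm:chernoff}
Fix $t>0$ and $0<\beta<1-e^{-t}$. Let $(X_s)$ be a stationary reversible continuous-time chain on a finite set, whose jump rates satisfy $\sum_{x\ne y}\pi(x)Q(x,y)\Delta(x,y)\le1$. Then, as $r\to\infty$ and uniformly over chains and $h$,
\[
\Pr\{\Delta(X_0,X_t)\le\beta\}\ge\exp\big(-rD(\beta\,\|\,1-e^{-t})-o(r)\big).
\]
\end{theorem}

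The right side is the tail probability for $r$ elements that are replaced independently at rate one.

For hashing this has the following meaning. Take any $r$ functions on the cube, with arbitrary ranges and with total influence at most $s$ on average. Let $y$ be obtained from a uniform $x$ by flipping each bit with probability $a<1/2$. Apply Theorem~\ref{thm:chernoff} to the chain that flips each bit at rate $1/s$. For $\beta<1-(1-2a)^{s/2}$, at least $(1-\beta)r$ of the functions agree on $x$ and $y$ with probability at least
\[
\exp\big(-rD(\beta\,\|\,1-(1-2a)^{s/2})-o(r)\big).
\]
Reading $r$ disjoint groups of $s$ bits gives the exponent $D(\beta\,\|\,1-(1-a)^s)$. The two exponents agree as $a\to0$ with $sa$ fixed. So the optimality of bit sampling \cite{owz} extends from the mean to the whole tail.

\subsection{Upper bound of capacity}

Our main result is that the allocator of Theorem~\ref{thm:block} is optimal.

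\begin{theorem}\label{thm:cap}
Under the standing assumptions, let
\[
C_n=\begin{cases} rE(t)/2&\text{if }\mu=o(\Lambda),\\ (1-\beta)r\Lambda/2&\text{if }\mu=\omega(\Lambda).\end{cases}
\]
For every $\eps>0$ there is an SMA with capacity $e^{(1-\eps)C_n}$. Conversely, for every sequence of distributions $\mathcal H_n$ there are separated sets $S_n$ of at most $e^{(1+\eps)C_n}$ items on which $h\sim\mathcal H_n$ succeeds with probability $o(1)$.
\end{theorem}

Suppose that $\mu=o(\Lambda)$. For fixed $t$ the theorem gives \eqref{eq:main}, and for $t\ge\Lambda$ continuity costs nothing to first order. A set that defeats an allocator also defeats it when $A$ is lowered. Letting $t_0$ decrease to $\ln\frac1{1-\beta}$ therefore shows that the capacity is $e^{o(r)}$ for all smaller $t$. So for fixed $t$, exponential capacity is possible if and only if
\[
\beta<1-e^{-\mu A/2r}.
\]
The theorem also determines the best error probability $\eps_n$ for a single item or pair, the other quantity studied in \cite{mww}. A union bound over $S_n$, together with \eqref{eq:pair}, gives $\ln(1/\eps_n)=(1+o(1))\,rE(t)$.

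\subsection{Data-dependent allocators}

An allocator that knows its items does not pay this price. The next statement sharpens Theorem 4 of \cite{mww} for sparse outputs. That theorem requires $t\ge4$ and gives half the exponent.

\begin{theorem}\label{thm:dep}
Let $t\ge1$ and $\eps>0$, and let $n$ be large. If $S$ is a separated set of items with $\ln|S|\le(1-\beta-\eps)r\Lambda$, then some map succeeds on $S$. If instead $\ln|S|\ge(1-\beta+\eps)r\Lambda$, then no map does.
\end{theorem}

For fixed $\mu$ and $t\ge1$, adapting to the data thus multiplies the logarithm of the capacity by $\Theta(\ln(n/r))$.

\section{A feedforward neural network for SMA}

\subsection{Assumptions}

We use three layers of at most $n$ neurons, fixed synapses of weight $\pm1$, and integer thresholds. Such neurons can also be written in the divisive form of \cite{mww} with ratio $1/2$, if always-active inputs supply the thresholds. Unlike in \cite{hippo,mww}, the synapses are not all independent: groups of middle neurons share their incoming weights, and the last layer is wired deterministically.

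\subsection{Description of the network}

The network computes addresses by the classical threshold circuit for parity \cite{muroga}, truncated to fit into $n$ neurons. Draw $V_b$ and $w_{b,a}$ as before, and put $T=\lfloor q/2\lambda\rfloor$. For each $b$, each $a$ and each integer $\theta\in(-T,T]$, the middle layer has a neuron $y_{b,a,\theta}$ that fires when $w_{b,a}\cdot x\ge\theta$. For each $b$ and $z\in\{0,1\}^\lambda$, the last layer has a neuron that fires when
\[
\sum_{a,\theta}(2z_a-1)(-1)^{\theta+T-1}y_{b,a,\theta}\ge|z| .
\]

\begin{theorem}\label{thm:net}
Let $\mu=o(\Lambda)$. The network always activates exactly $r$ output neurons and is $\mu$-Lipschitz. For every $\eps>0$ it has capacity $\exp((1-\eps)rE(t)/2)$.
\end{theorem}

By Theorem~\ref{thm:cap}, no extra depth or computational power improves this exponent.

\section{Conclusion and open questions}

For sparse outputs and a bounded even Lipschitz factor, we have determined the capacity exponent of stable memory allocation at every scale of input separation. When that separation is comparable to $r$, the binding constraint is continuity and not the number of available codes.

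Three cases remain open. The first is $\mu=\Theta(\ln(n/r))$, where the two formulas of Theorem~\ref{thm:cap} exchange roles. The second is a fixed output density $r/n$, for which one would need a version of Theorem~\ref{thm:chain} that is tight over a fixed alphabet. The third is odd $\mu$ with approximate stability, where the proof of our upper bound applies but the construction does not. It would also be interesting to know how close independently wired networks can come to \eqref{eq:main}.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:I}}
\begin{proof}
We have $F(\gamma,u)=\int_0^\gamma\ln\frac{u-s}{1-s}\,ds$. Hence $F\le0$, $F(\gamma,1)=0$, and $F$ is nonincreasing in $\gamma$. This gives nonnegativity, monotonicity and the upper bound in \eqref{eq:Ibounds}. The choice $u=\gamma$ gives the lower bound. Continuity holds because a continuous function is maximized over a continuously varying interval.

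The derivative of the objective in $u$ is $(\psi(u)-t)/u$, where $\psi(u)=-u\ln(1-\gamma/u)$ decreases from $\infty$ to $\ln\frac1{1-\gamma}$. This gives the criterion for positivity and the maximizer.

For \eqref{eq:Ebounds}, use \eqref{eq:Ibounds} and $\ln(1/\gamma)\ge1-\gamma$ on the left, and take $\gamma=\beta$ or $\gamma=1$ on the right. If $t$ is bounded, the minimizing $\gamma$ tends to $\beta$ because $\Lambda\to\infty$. Then $E(t)=I(\beta,t)+o(1)$. Since $I(\beta,t_0)>0$, the remaining claim follows.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:block}}
\begin{proof}
One neuron fires in each block. Flipping an input bit changes at most $k$ addresses, hence at most $\mu$ output bits.

Fix $x,y$, and call a block $b$ \emph{hit} if they differ on $V_b$. To prove \eqref{eq:pair} we use only the following property.
\begin{itemize}
\item[$(*)$] Given the sets $V_b$, the blocks are independent, and in all but $o(r)$ of the hit blocks the two addresses agree with probability at most $2/q$.
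\end{itemize}
Here it holds with probability $1/q$ in every hit block, since the weights are uniform modulo $2$.

The number $W$ of hit blocks is the number of bins occupied by $t'r$ independent balls. Let $\beta\le\gamma\le u\le1$, $j=\lfloor\gamma r\rfloor$ and $v=\lfloor ur\rfloor$. The expected number of $v$-sets of bins that contain all the balls is at most $\binom rvu^{t'r}$. If $W\le j$, there are at least $\binom{r-j}{v-j}$ such sets. Thus $\Pr\{W\le j\}\le u^{t'r}\binom rj/\binom vj$. Optimizing over $u$ gives, uniformly in $\gamma$ and $t'$,
\[
\Pr\{W\le\gamma r\}\le e^{-rI(\gamma,t')+o(r)}.
\]

Fix a small $\eta>0$ and suppose $W=\gamma r\ge(\beta+\eta)r$. The outputs are within $2\beta r$ only if the addresses agree in at least $(\gamma-\beta)r$ hit blocks. By $(*)$ this has conditional probability at most
\[
2^r(2/q)^{(\gamma-\beta)r-o(r)}=e^{-(1-o(1))(\gamma-\beta)r\Lambda}.
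\]
So the probability in \eqref{eq:pair} is at most $e^{-rI(\beta+\eta,t')+o(r)}+re^{-(1-o(1))rE(t')}$. By Lemma~\ref{lem:I}, $I(\gamma,t')/t'$ extends continuously to the compact set $[\beta,1]\times[t_0,\infty]$ and is positive at $\gamma=\beta$. Hence $I(\beta+\eta,t')/I(\beta,t')\to1$ uniformly as $\eta\to0$. Since $I(\beta,t')\ge E(t')$, this proves \eqref{eq:pair}. As $E$ is nondecreasing, a union bound over pairs gives the first capacity claim.

Now let $\mu=\omega(\Lambda)$. The output distance depends only on $x\oplus y$. Consider a weight $d>A$ with $t'=kd/r\le\Lambda$. Then
\[
\ln\tbinom nd\le d\ln(en/d)\le\frac{t'r}k\big(\Lambda+\ln k+O(1)\big)=o(t'r),
\]
while \eqref{eq:pair} is $e^{-\Omega(t'r)}$. Summing over these $d$, with probability $1-o(1)$ no pair in the cube at such a distance violates orthogonality. Pairs with $t'>\Lambda$ have $E(t')\ge(1-\beta)\Lambda-\ln2$, and a union bound over the pairs of items finishes the proof.
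\end{proof}

\subsection*{Proof of Theorem~\ref{thm:chain}}

We start with a weighted birthday bound.

\begin{lemma}\label{lem:birthday}
Let $\nu$ be a distribution on a finite set. Let $f\ge0$ be a function on pairs with total mass $m\le1$, such that for all $a,b$,
\[
f(a,b)\le M^2\nu(a)\nu(b),\qquad\sum_{b'}f(a,b')\le M\nu(a),\qquad\sum_{a'}f(a',b)\le M\nu(b).
\]
If $a_1,\dots,a_M,b_1,\dots,b_M$ are independent samples of $\nu$, then $f(a_i,b_j)>0$ for some $i,j$ with probability at least $m/4$.
\end{lemma}
\begin{proof}
Let $G=M^{-2}\sum_{i,j}f(a_i,b_j)/(\nu(a_i)\nu(b_j))$, so that $\E G=m$. In $\E G^2$, the pairs of terms that share no index contribute at most $m^2$. The pairs that share only $i$, only $j$, or both contribute at most $m$ each, by the three hypotheses. Hence $\Pr\{G>0\}\ge m^2/(m^2+3m)\ge m/4$.
\end{proof}

\noindent\textbf{Chains with marked neurons.} Suppose $\Pr\{\Delta(X_0,X_1)\le\tau\}\ge p$. Let $\rho$ be the law of $(X_0,X_1)$ conditioned on this event. It is symmetric, and its marginal $\pi'$ satisfies $\pi'\le\pi/p$. For $u\in(0,1]$, let
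\[
m_u(J\mid W)=(1-u)^{|J|}u^{|W|-|J|}\,\mathbf 1\{J\subseteq W\}
\]
be the law of a random subset of $W$ that omits each element with probability $u$. Define
\begin{gather*}
\rho_u(x,y,J)=\rho(x,y)\,m_u(J\mid h(x)\cap h(y)),\\
\sigma_u(x,J)=\sum_y\rho_u(x,y,J),\qquad P_{u,J}(x,y)=\frac{\rho_u(x,y,J)}{\sigma_u(x,J)} .
\end{gather*}
The law $\sigma_u$ has $x$-marginal $\pi'$. We record five facts.
\begin{itemize}
\item[(F1)] Since $\rho_u$ is symmetric in $x,y$, a step of $P_{u,J}$ preserves the law $\sigma_u$ of $(x,J)$. Every such step has $\Delta(x,y)\le\tau$ and $J\subseteq h(y)$.
\item[(F2)] For $u<v$, keeping each element of $J$ independently with probability $(1-v)/(1-u)$ turns $\sigma_u$ into $\sigma_v$.
\item[(F3)] On the support of $\rho$ we have $m_u(J\mid h(x)\cap h(y))\le u^{-\tau r}m_u(J\mid h(x))$. Also $m_u(J\mid h(x))\le1/\binom r{|J|}$. Hence
\[
\sigma_u(x,J)\le\pi'(x)\,u^{-\tau r}\Big/\binom r{|J|}.
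\]
\item[(F4)] Let $g_u(x,J)=\pi(x)m_u(J\mid h(x))/\sigma_u(x,J)$, and call $(x,J)$ \emph{regular} if $g_u(x,J)\le r$. The mean of $g_u$ under $\sigma_u$ is at most $1$, so regularity fails with probability at most $1/r$. From a regular state, the first inequality of (F3) gives
\[
P_{u,J}(x,y)\le(ru^{-\tau r}/p)\,P(x,y).
\]
\item[(F5)] If $\tau\le\eps/2$, then $|J|<(1-u-\eps)r$ has probability at most $1/(\eps^2r)$ under $\sigma_u$. Indeed, given $x$ and $y$, $|J|$ has mean at least $(1-u-\tau)r$ and variance at most $r/4$.
\end{itemize}
We write $\nu_x$ for the law of an $L$-step walk of the original chain $P$ from $x$.

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
We first prove (b). Choose $\eps\in(0,\beta/2)$ with
\begin{equation}\label{eq:eps}
I(\beta-\eps,t)+4t\eps/\beta+\eps\ln(2/\beta)\le I(\beta,t)+\zeta/4 .
\end{equation}
Let $L$ be any integer with $\tau=t/2L\le\eps/4$. Fix $\beta/2=u_0<u_1<\dots<u_{i_*}=1$ with gaps at most $\eps$, and put $s_*=i_*L$. Below, ``$r$ large'' refers only to these constants.

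\medskip\noindent\textbf{Step 1: releasing the marks.} Draw $(Y_0,J_0)\sim\sigma_{u_0}$. Obtain $J_0\supseteq J_1\supseteq\dots\supseteq J_{i_*}=\emptyset$ by successive thinning as in (F2), with fresh coins, and write $\mathbf J$ for this sequence. Given $\mathbf J$ and the past, draw
\[
Y_{s+1}\sim P_{u_i,J_i}(Y_s,\cdot),\qquad i=\lfloor s/L\rfloor,\quad0\le s<s_*+L .
\]
Up to time $(i+1)L$ the path does not depend on the coins used to thin $J_i,J_{i+1},\dots$. So (F1), (F2) and induction give
\begin{equation}\label{eq:law}
(Y_s,J_i)\sim\sigma_{u_i}\qquad\text{whenever }s\le(i+1)L .
\end{equation}

For $0\le s\le s_*$, the \emph{fork at time $s$} consists of $Y_s$, the \emph{arm} $\omega=(Y_{s+1},\dots,Y_{s+L})$, and a second arm $\omega'$ that is a conditionally independent copy of $\omega$ given $(Y_s,\mathbf J)$. Let $\Delta_s$ be the $\Delta$-distance between the ends of the two arms.

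Call a path $\omega$ from $x$ \emph{heavy} at time $s$ if
\[
\Pr\{(Y_{s+1},\dots,Y_{s+L})=\omega\mid Y_s=x\}>M\nu_x(\omega),
\]
and \emph{light} otherwise. The heavy paths have $\nu_x$-measure at most $1/M$. Two arms are \emph{alike} if both are heavy or both are light. Put
\[
a_s=\Pr\{\text{the arms at time $s$ are alike and }\Delta_s\le\beta\},\qquad b_s=\Pr\{\Delta_s\le\beta-\eps\}.
\]
The arms are conditionally independent with the same law, so they are alike with probability at least $1/2$. At time $0$ the sets at both ends contain $J_0$. By (F5), $\Delta_0\le\beta/2+\eps\le\beta$ except with probability $1/(\eps^2r)$. Hence $a_0\ge1/3$ for $r$ large.

\medskip\noindent\textbf{Step 2: the distance cannot jump.} Let $R=\lceil2/\eps\rceil$ and $N=2R$. We claim that
\begin{equation}\label{eq:nojump}
a_{s+1}\ge b_s^{N^2}/N^2\qquad(0\le s<s_*).
\end{equation}
Given $(Y_s,\mathbf J)$, take two independent steps, to $z$ and $z'$. From each of them run $N$ independent continuations until time $s+1+L$. A continuation of $z$ and a continuation of $z'$, stopped at time $s+L$, form a copy of the fork at time $s$. Two continuations of the same state form a copy of the fork at time $s+1$.

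Let $\mathcal B$ be the event that all $N^2$ cross pairs are within $\beta-\eps$ at time $s+L$. Condition on $(Y_s,\mathbf J,z,z')$, and let $b$ be the conditional probability that one cross pair is this close. Jensen's inequality, applied once on each side as in the K\H{o}v\'ari--S\'os--Tur\'an argument \cite{kst}, shows that $\mathcal B$ has conditional probability at least $b^{N^2}$. A further application gives $\Pr\mathcal B\ge b_s^{N^2}$.

Suppose $\mathcal B$ occurs. On each side choose $R$ continuations that are alike as arms at time $s+1$. Let $y_1,\dots,y_R$ and $y'_1,\dots,y'_R$ be their ends. By (F1), $\Delta(y_i,y'_j)\le\beta-\eps+2\tau\le\beta-\eps/2$. Since $2r\Delta$ is the squared Euclidean distance between indicator vectors,
\[
\sum_{i\ne j}\Delta(y_i,y_j)+\sum_{i\ne j}\Delta(y'_i,y'_j)\le2\sum_{i,j}\Delta(y_i,y'_j).
\]
Indeed, the difference of the two sides is $\|\sum_i\mathbf 1_{h(y_i)}-\sum_j\mathbf 1_{h(y'_j)}\|^2/r$. So some chosen pair on one side has distance at most $\frac R{R-1}(\beta-\eps/2)\le\beta$. There are fewer than $N^2$ same-side pairs, and each is alike and within $\beta$ with probability $a_{s+1}$. This proves \eqref{eq:nojump}.

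Define the decreasing constants $c_0=1/3$ and $c_{s+1}=(c_s/2)^{N^2}/N^2$, and let $c_*=c_{s_*}/2$. From now on, let $s\le s_*$ be the largest time with $a_s\ge c_s$. If $s<s_*$, then \eqref{eq:nojump} forces $b_s<c_s/2$, and we put
\[
\mathcal C=\{\text{the arms are alike and }\beta-\eps<\Delta_s\le\beta\}.
\]
If $s=s_*$, we put $\mathcal C=\{\text{the arms are alike and }\Delta_s\le\beta\}$. In both cases $\Pr\mathcal C\ge c_*$.

\medskip\noindent\textbf{Step 3: the cost of this fork.} Its steps use only the parameters $u=u_{\lfloor s/L\rfloor}$ and $v=u_{\lceil s/L\rceil}$, where $u\le v\le u+\eps$. Let $J=J_{\lceil s/L\rceil}$. Let $\mathcal T$ be the event that all $2L$ steps start from regular states and that $|J|\ge(1-v-\eps)r$. By \eqref{eq:law}, (F4) and (F5), $\Pr\mathcal T\ge1-(2L+\eps^{-2})/r$.

Fix a value $(x,\omega,\omega')$ of the fork that belongs to $\mathcal C$. Let $y,y'$ be the ends, and let $\delta=\Delta(y,y')$. By (F4) and \eqref{eq:law},
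\begin{equation}\label{eq:dens}
\Pr\{(x,\omega,\omega'),\,\mathcal T\}\le(r/p)^{2L}u^{-tr}\,\nu_x(\omega)\nu_x(\omega')\sum_J\sigma_v(x,J),
\end{equation}
where the sum runs over $J\subseteq h(y)\cap h(y')$ with $|J|\ge(1-v-\eps)r$.

Suppose first that $s<s_*$. By (F3), the sets of size $j=(1-w)r$ contribute at most $\pi'(x)u^{-\tau r}$ times
\[
\binom{(1-\delta)r}j\Big/\binom rj=\binom{wr}{\delta r}\Big/\binom r{\delta r}\le(r+1)e^{rF(\delta,w)} .
\]
Here $\delta\le w\le\min(1,u+2\eps)$. Since $u\ge\beta/2$ and $\delta>\beta-\eps$,
\[
t\ln(1/u)+F(\delta,w)\le I(\delta,t)+t\ln(w/u)\le I(\beta-\eps,t)+4t\eps/\beta .
\]
Also $u^{-\tau r}\le(2/\beta)^{\eps r}$. Summing over $j$ and using \eqref{eq:eps}, we get for $r$ large
\begin{equation}\label{eq:cost}
\begin{split}
\Pr\{\omega,\omega',\mathcal T\mid Y_s=x\}&\le p^{-2L}e^{r(I(\beta,t)+\zeta/2)}\nu_x(\omega)\nu_x(\omega')\\
&\le e^{-\zeta r/2}M^2\nu_x(\omega)\nu_x(\omega').
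\end{split}
\end{equation}
If $s=s_*$, then $u=v=1$ and the sum in \eqref{eq:dens} is $\pi'(x)$. So \eqref{eq:cost} holds in that case too, because $I\ge0$.

\medskip\noindent\textbf{Step 4: conclusion.} Sum \eqref{eq:cost} over pairs of heavy paths. The probability that $\mathcal C\cap\mathcal T$ occurs with two heavy arms is at most $e^{-\zeta r/2}$. The arms are alike on $\mathcal C$, so the event $\mathcal G$ that $\mathcal C\cap\mathcal T$ occurs with two light arms has probability at least $c_*/2$ for $r$ large.

Let $f_x(\omega,\omega')=\Pr\{\omega,\omega',\mathcal G\mid Y_s=x\}$. It satisfies the first hypothesis of Lemma~\ref{lem:birthday} by \eqref{eq:cost}, and the other two by lightness. It is supported on pairs whose ends are within $\beta$. Since $\pi\ge p\pi'$, a star has a collision with probability at least
\[
\sum_xp\,\pi'(x)\Pr\{\mathcal G\mid Y_s=x\}/4\ge pc_*/8 .
\]
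This proves (b).

For (a), apply (b) with $\zeta/2$ and the least admissible $M$. By reversibility, the ends of any two walks of the star are distributed as $(X_0,X_{2L})$. Hence $2M^2\Pr\{\Delta(X_0,X_{2L})\le\beta\}\ge cp$, which gives (a) for $r$ large.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:chernoff}}
\begin{proof}
Put $u=\beta/(1-e^{-t})<1$ and $\varphi=u\ln u+1-u>0$. Fix $\eps>0$ and a large $L$, and let $\theta=t/2L$. We claim that
\begin{equation}\label{eq:slow}
\Pr\{\Delta(X_0,X_\theta)\le(1+2\eps)u\theta\}\ge e^{-(1+\eps)\varphi\theta r-o(r)} .
\end{equation}
Call a jump \emph{small} if $0<\Delta\le r^{-1/2}$ and \emph{large} if $\Delta>r^{-1/2}$. Multiply the rates of small jumps by $u$, and delete the large jumps. The new chain is still reversible for $\pi$. Run it from $\pi$ for time $\theta$.

Let $N$ be its number of small jumps and $\Sigma$ their total $\Delta$-length. Along its path, integrate three quantities formed with the \emph{original} rates: the rate of small jumps, the same rate weighted by $\Delta$, and the rate of large jumps. Call the integrals $C$, $V$ and $C'$. Then $C\le rV$, $\E V\le\theta$ and $\E C'\le\theta\sqrt r$. The compensated sums $N-uC$ and $\Sigma-uV$ have mean zero and variances at most $\theta r$ and $\theta r^{-1/2}$. By the inequalities of Markov and Chebyshev, with probability at least $\eps/(1+\eps)-o(1)$,
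\[
V\le(1+\eps)\theta,\qquad\Sigma\le uV+\eps u\theta,\qquad|N-uC|\le r^{2/3},\qquad C'\le r^{2/3}.
\]
Such a path has displacement at most $(1+2\eps)u\theta$. On it, the log-likelihood ratio of the new chain to the original one is
\[
N\ln u+(1-u)C+C'\le\varphi C+o(r)\le(1+\eps)\varphi\theta r+o(r).
\]
This proves \eqref{eq:slow}.

Apply Theorem~\ref{thm:chain}(a) to the chain $(X_{i\theta})_i$, with $(1+2\eps)ut$ in place of $t$ and with $\zeta=\eps$. We obtain
\[
-\tfrac1r\ln\Pr\{\Delta(X_0,X_t)\le\beta\}\le(1+\tfrac1{2L})(1+\eps)\varphi t+I(\beta,(1+2\eps)ut)+\eps+o(1).
\]
Let $r\to\infty$, then $L\to\infty$, then $\eps\to0$. The bound becomes $\varphi t+I(\beta,ut)$. By Lemma~\ref{lem:I}, the maximizer in $I(\beta,ut)$ is $u$ itself. Therefore
\begin{align*}
\varphi t+I(\beta,ut)&=(1-u)t+uH(1-e^{-t})-H(\beta)\\
&=(1-\beta)t-\beta\ln(1-e^{-t})-H(\beta)=D(\beta\,\|\,1-e^{-t}).\qedhere
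\end{align*}
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:cap}}

When $t\to\infty$, factors $e^{O(r)}$ are negligible but the number of neurons matters. For that range we use a cruder companion of Theorem~\ref{thm:chain}, in the same setting.

\begin{lemma}\label{lem:long}
Let $0<\eta<\beta\le\gamma\le1$, $\tau\le\eta/2$ and $r\ge8L+4/\eta^2$. Suppose that all $h(x)$ lie in an ordered set of $U$ elements, and that $\Pr\{\Delta(X_0,X_1)\le\tau\}\ge p$. Put $u=\gamma-\eta$ and $Z=e^r(U/r)^{(\gamma-\beta)r+1}$. If $M\ge2\sqrt Z\,(ru^{-\tau r}/p)^L$, then an $(L,M)$-star has a collision with probability at least $p/8$.
\end{lemma}
\begin{proof}
Draw $(x,J)\sim\sigma_u$ and an $L$-step path $\omega$ of $P_{u,J}$ from $x$, ending at $y$. Its \emph{label} is the set of the $j$ smallest elements of $h(y)\setminus J$, where $j=\max(0,\lceil(1-\beta)r\rceil-|J|)$. Given $(x,J)$, draw $\omega'$ from the same law as $\omega$, conditioned on having the same label. The two paths have the same marginal law, and their ends are within $\beta$.

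By (F1), (F4) and (F5), with probability at least $3/4$ all $2L$ steps start from regular states and $|J|\ge(1-\gamma)r$. For such $J$ there are at most $\binom Uj\le e^r(U/r)^j\le Z$ labels. So, given $(x,J)$, the labels of conditional probability below $1/4Z$ have total probability at most $1/4$.

Let $\mathcal G$ be the event that all steps start from regular states, $|J|\ge(1-\gamma)r$, and the label has conditional probability at least $1/4Z$. Then $\Pr\mathcal G\ge1/2$. By (F4), the function $f_x(\omega,\omega')=\Pr\{\omega,\omega',\mathcal G\mid x\}$ is at most $4Z(ru^{-\tau r}/p)^{2L}\nu_x(\omega)\nu_x(\omega')$, and its marginals are at most $(ru^{-\tau r}/p)^L\nu_x$. Apply Lemma~\ref{lem:birthday} and $\pi\ge p\pi'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
The first assertion is Theorem~\ref{thm:block}. For the converse we construct a random list $S$ of at most $e^{(1+\eps)C_n}$ items. We show that, uniformly over all fixed maps $h$, with probability $1-o(1)$ the list is separated and $h$ fails on it. Averaging over $h\sim\mathcal H_n$ then yields a fixed set $S_n$. By passing to subsequences, it suffices to treat three cases:
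\begin{itemize}
\item[I.] $\mu=o(\Lambda)$ and $t\to t_\infty<\infty$;
\item[II.] $\mu=o(\Lambda)$, $t\to\infty$ and $t\le\Lambda$;
\item[III.] $t>\Lambda$ or $\mu=\omega(\Lambda)$.
\end{itemize}

Let $\Omega$ be the subcube in which the first $\lfloor\kappa n\rfloor+1$ bits equal $1$. Its points are items, and its dimension is $n'\sim(1-\kappa)n$. Two independent uniform points of $\Omega$ are within $A$ with probability exponentially small in $n$. All our lists have $\ln|S|=O(r\Lambda)=o(n)$, so independent pairs are all separated with probability $1-o(1)$.

Fix $h$. Call $x\in\Omega$ \emph{valid} if $|h(x)|\le r$ and continuity holds at $x$. For valid $x$, let
\[
\tilde h(x)=h(x)\cup\{n+1,\dots,n+r-|h(x)|\}.
\]
For invalid $x$, let $\tilde h(x)$ be any $r$-subset of $\{1,\dots,n+r\}$. Define $\Delta$ from $\tilde h$. For valid points, $d_H(h(x),h(y))\le2r\Delta(x,y)$, with equality if $|h(x)|=|h(y)|$. So $h$ fails on any separated list that contains an invalid point or a pair with $\Delta\le\beta$.

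\medskip\noindent\textbf{Case III.} Here $2C_n\sim(1-\beta)r\Lambda$ by \eqref{eq:Ebounds}. Label $x$ by the $\lceil(1-\beta)r\rceil$ smallest elements of $\tilde h(x)$. There are $Z\le e^{(1-\beta)r\Lambda+O(r)}$ labels, and equal labels imply $\Delta\le\beta$. Let $S$ consist of $\lceil r\sqrt Z\rceil$ independent uniform points. The probability that all labels differ is largest when the labels are uniform, so it is at most $\exp(-\binom{|S|}2/Z)=o(1)$.

\medskip\noindent\textbf{Cases I and II: the list.} Fix a small $\eta\in(0,\beta/2)$. The integers $L$ and $M$ are chosen below, independently of $h$, and satisfy $A/L\to\infty$. Let $\ell$ be the least even integer with $2L\ell\ge(1+\eta)A$. One step of our chain on $\Omega$ flips $\ell$ free coordinates, chosen independently and uniformly. This chain is reversible for the uniform law. Let $S$ list the ends of all walks in $r^2$ independent $(L,M)$-stars. Put $\tau=\mu\ell/2r$, so that $2L\tau\sim(1+\eta)t$.

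If fewer than half of the points of $\Omega$ are valid, then $S$ contains an invalid point with probability at least $1-2^{-r^2}$. So assume that at least half are valid. Since $\ell$ is even, $X_0$ and $X_1$ are independent and identically distributed given the state after $\ell/2$ flips. By the Cauchy--Schwarz inequality,
\[
\Pr\{X_0,X_1\text{ are valid and }|h(X_0)|=|h(X_1)|\}\ge p:=\frac1{4(r+1)} .
\]
On this event continuity gives $\Delta(X_0,X_1)\le\tau$. It now suffices to choose $L$ and $M$ so that one star has a collision with probability at least a constant times $p$. Then some star has a collision with probability $1-o(1)$.

In Case I, apply Theorem~\ref{thm:chain}(b) with $(1+2\eta)t_\infty$ in place of $t$ and with $\zeta=\eta$. Then $L$ is constant, and $A=2tr/\mu\to\infty$. With the least admissible $M$,
\[
2\ln|S|\le r\big(I(\beta,(1+2\eta)t_\infty)+\eta\big)+O(\ln r).
\]
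Since $E(t)\to I(\beta,t_\infty)>0$, this is at most $(1+\eps)rE(t)$ if $\eta$ is small.

In Case II, take $L=\lceil2t/\eta\rceil$. Then $L=O(\Lambda)=o(r)$, $A/L\sim\eta r/\mu\to\infty$, and $\tau\le\eta/2$ for large $n$. Apply Lemma~\ref{lem:long} with $U=n+r$ and with the $\gamma$ that attains $E(t)$. With the least admissible $M$,
\begin{align*}
2\ln|S|&\le(\gamma-\beta)r\Lambda+(1+2\eta)\,tr\ln\frac1{\gamma-\eta}+O(r+L\ln r)\\
&\le rE(t)+O(\eta rt)+o(rt),
\end{align*}
by \eqref{eq:Ibounds}. The constant in $O(\eta rt)$ depends only on $\beta$. Since $E(t)=\Theta(t)$, this is again at most $(1+\eps)rE(t)$ if $\eta$ is small.

\medskip\noindent\textbf{Cases I and II: separation.} Items from different stars are independent and uniform. Two items of one star differ by $2L\ell$ independent flips, where $(1+\eta)A\le2L\ell\le3A$. They are within $A$ only if at least $\eta A/2$ of the flips repeat an earlier coordinate. Since $A\le r\Lambda$, this has probability at most
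\[
2^{3A}(3A/n')^{\eta A/2}\le e^{-(\eta/2-o(1))A\Lambda}.
\]
On the other hand, $\ln|S|=O(rt)=O(\mu A)=o(A\Lambda)$. So $S$ is separated with probability $1-o(1)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:dep}}
\begin{proof}
There are at least $(n/r)^r$ sets of size $r$. Each has at most $(2e)^r(n/r)^{\beta r}$ such sets within distance $2\beta r$. A greedy choice therefore gives the items $r$-sets $c(x)$ at pairwise distance greater than $2\beta r$.

For an arbitrary input $y$, take a nearest item $x\in S$, and let $h(y)$ consist of the first $\max(0,r-\mu d_H(x,y))$ elements of $c(x)$. Then $h=c$ on $S$, and $d_H(h(x),h(y))\le\mu d_H(x,y)$. For any other item $x'\in S$ we have $d_H(x',y)\ge\max(A/2,A-d_H(x,y))$. Since $\mu A\ge2r$,
\[
d_H(h(x'),h(y))\le r+|h(y)|=\max(r,2r-\mu d_H(x,y))\le\mu d_H(x',y).
\]
So $h$ succeeds. For the second assertion, a successful map gives all items different labels in the sense of Case III above, and there are only $e^{(1-\beta)r\Lambda+O(r)}$ labels.
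\end{proof}

\subsection*{Proof of Theorem~\ref{thm:net}}
\begin{proof}
The middle layer has $2T\lambda r\le n$ neurons, and the last layer has $qr\le n$. Let $\bar s_{b,a}$ be $w_{b,a}\cdot x$ clipped to $[-T,T]$. Then
\[
c_{b,a}:=\sum_\theta(-1)^{\theta+T-1}y_{b,a,\theta}=(\bar s_{b,a}+T)\bmod2 ,
\]
and the output neuron $(b,z)$ fires exactly when $(c_{b,a})_a=z$. So one neuron fires in each block, and it is determined by the input on $V_b$. This gives stability and the Lipschitz bound.

It remains to verify $(*)$. At most $kn/q^{3/2}\le2kr/\sqrt q=o(r)$ blocks have $|V_b|>q^{3/2}$. In any other block, Hoeffding's inequality shows that clipping affects one of two given inputs with probability at most $4\lambda\exp(-T^2/2q^{3/2})$. This is below $1/q$ for large $n$. Without clipping, the two inputs select the same neuron only if their addresses agree, which in a hit block has probability $1/q$. Thus $(*)$ holds, and \eqref{eq:pair} and the capacity bound follow as in Theorem~\ref{thm:block}.
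\end{proof}

\end{document}
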